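# NEAR-MINIMAX GAMBLING ON RANDOMLY ORDERED PATTERNS USING ERROR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 0. Summary

The $n$ patterns of a domain $D$ are shown one at a time, and a gambler with one unit of capital bets at even odds on the class $f(x)\in\{0,1\}$ of each. Cover [1] showed that if $f$ is known to lie in a family $F$, the minimax final capital is $S_n=2^{n-\log|F|}$. His scheme must be given $D$ in advance, and it must count members of $F$.

We remove both requirements when the order of presentation is uniformly random. Our gambler is told only $n$. He consults $F$ only by asking for the least number of errors that a member of $F$ makes on a list of labeled patterns. If $F$ has Vapnik–Chervonenkis dimension at most $d$, where $1\le d\le n$, then two such queries per pattern give, for each $f\in F$,

$$E\log S_n\ \ge\ n-O\Big(d\,\log\frac{2n}{d}\ \log^*\frac{2n}{d}\Big).$$

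Here $\log^*$ is the iterated logarithm. With $O(\log n)$ queries per pattern, the bound holds with high probability for all $f\in F$ at once. It extends to arbitrary $f$ at a cost of $O(\log n)$ for each exceptional pattern.

The loss is within a factor $O(\log^*(2n/d))$ of Cover's whenever $\log|F|$ has order $d\log(2n/d)$, as it does for linear threshold functions on patterns in general position. The best bound we can derive from earlier error-minimization methods has a full logarithm in place of $\log^*$.

## 1. Dimension and Error Minimization

Let $|D|=n\ge2$, and let $F$ be a nonempty set of functions $D\to\{0,1\}$. We write $\log$ for the logarithm to base 2 and $z_+$ for $\max(z,0)$. The number of times $\log$ must be applied to $z$ to reach a value at most 1 is denoted $\log^*z$.

The *VC dimension* of $F$ is the largest size of a subset of $D$ on which $F$ realizes every classification. The same definition applies to a family of sets, through their indicators. Two standard facts will be used. In both, the dimension is at most $d$, with $1\le d\le n$.

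i) $|F|\le(en/d)^d$ (Sauer [2]).

ii) There is an absolute constant $c_0\ge1$ with the following property. For a family of sets $G$ and a finite set $P$, there is $T_0\subseteq P$ with $|T_0|\le c_0d$ such that every $A\in G$ containing $T_0$ satisfies $|P\setminus A|\le|P|/4$. This is the $\varepsilon$-net theorem [3], with $\varepsilon=1/4$, applied to the sets $P\setminus A$.

**Def.** For a finite list $Y$ of pairs $(x,y)\in D\times\{0,1\}$, with repetitions counted, let

$$\operatorname{err}(Y)=\min_{g\in F}\#\{(x,y)\text{ in }Y: g(x)\ne y\}.$$

A *query* is one evaluation of $\operatorname{err}$. This is empirical risk minimization, except that the minimizer need not be returned.

**Def.** For any $f:D\to\{0,1\}$, the number of *exceptions* is

$$k(f)=\min_{g\in F}|\{x\in D:g(x)\ne f(x)\}|.$$

**Example 1.** The linear threshold functions on $D\subset R^p$ have dimension at most $p+1$. A query asks for the error count of the best hyperplane.

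**Example 2.** Let $D$ be partially ordered, and let $F$ consist of the monotone functions. The dimension is the width of $D$, that is, the size of its largest antichain. A query is a maximum-weight closure problem, which is solved by one minimum cut [4].

## 2. The Main Theorem

The patterns are presented in an order $x_1,\dots,x_n$. Having seen $x_t$ and the earlier classified patterns, the gambler places fractions $b_0^{(t)}$ and $b_1^{(t)}=1-b_0^{(t)}$ of his capital on the two classes. The stake on the true class is doubled and the other is lost. His final capital and his *loss* are

$$S_n(f)=\prod_{t=1}^n2b^{(t)}_{f(x_t)},\qquad L(f)=n-\log S_n(f).$$

Our scheme corrupts the training set at random and then asks which label of the new pattern is easier to fit.

**The weights.** Put

$$B=\lceil\log 2n\rceil,\qquad \psi_1=64,\qquad \psi_{j+1}=2^{\psi_j/8},\qquad q_j=\frac{j}{2(j+1)}.$$

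To draw a weight $w$, toss a fair coin until the first head appears.

- If it appears on toss 1, set $w=-B$.
- If it appears on toss $\psi_j$ for some $j$, draw $w\in\{0,1,2,\dots\}$ with $\Pr(w\ge v)=q_j^{\,v}$. We call this a *mark of type $j$*. It occurs with probability $2^{-\psi_j}$.
- Otherwise set $w=-1$.

**The bets.** A *trial* at time $t$ draws fresh independent weights for $x_1,\dots,x_{t-1}$ and forms a list $Y$. A pattern of weight $w<0$ is entered $|w|$ times with its true label. A pattern of weight $w\ge0$ is entered $w$ times with the wrong label. For $y=0,1$, let $e_y$ be the value of $\operatorname{err}$ on $Y$ together with $B$ copies of $(x_t,y)$.

The gambler performs an odd number $s$ of trials, takes the median $z$ of the $s$ differences $e_1-e_0$, and bets

$$b_1^{(t)}=\frac1{1+4^{z}},\qquad b_0^{(t)}=\frac1{1+4^{-z}}.$$

This takes $2s$ queries per pattern, on lists of expected length $O(n\log n)$. The scheme uses neither $d$ nor any pattern not yet shown.

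**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $F$ have VC dimension at most $d$, where $1\le d\le n$, let the order of presentation be uniformly random, and put*

$$\Lambda=d\,\log\frac{2n}d\ \log^*\frac{2n}d .$$

*(a) With $s=1$, every $f:D\to\{0,1\}$ satisfies*

$$E\,L(f)\le C\big(\Lambda+k(f)\log n\big).$$

*(b) With $s=4B+1$, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$S_n(f)\ \ge\ 2^{\,n-C(\Lambda+k(f)\log n+\log(1/\delta))}\quad\text{simultaneously for all } f:D\to\{0,1\}.$$

*Expectation and probability refer to the order and the weights. In (b), $f$ may therefore be chosen with knowledge of both.*

**Remark 1 (limits).** Every scheme has $\sum_fS_n(f)=2^n$. By Jensen's inequality, some $f\in F$ then has expected loss at least $\log|F|$, even if $D$ and the order are known. The subsets of size at most $d$ form a family for which $\log|F|$ has order $d\log(2n/d)$. Thus $\Lambda$ is optimal in terms of $n$ and $d$, up to the factor $\log^*$. We do not know whether that factor can be removed. The constant $C$ given by our proof is very large.

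Unlike Cover's theorem, ours does not hold for every order, and no such theorem can. Wu [5] proved the following for each $\beta\in(0,1)$ and large $n$. For any learner that reaches $F$ only through polynomially many weighted error minimizations, there are a family with $\log|F|=\lfloor n^\beta\rfloor$, a target in it, and a fixed known order that force $\Omega(\sqrt{n\log|F|})$ expected mistakes. A gambler loses at least one bit whenever the class he favors is wrong. On the same families Theorem 1 gives loss $O(n^\beta\log n\log^*n)$, since the dimension is at most $\log|F|$.

**Remark 2 (earlier work).** For independent or exchangeable patterns not known in advance, Wu, Heidari, Grama and Szpankowski [6] obtained loss $O(d\log^2n)$. Wu and Szpankowski [7] recently obtained $O(d\log n)$. Their bets count subcubes of $F$, which takes $n^{O(d)}$ steps when done directly, and they give an efficient implementation for half-planes.

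Using error minimization alone, a majority of three consistent hypotheses errs with probability $O(d/t)$ after $t$ independent patterns [8]. Staking a fraction of order $d/t$ against this majority gives loss $O(d\log^2(2n/d))$. Theorem 1 reduces the second logarithm to $\log^*$.

**Remark 3 (borrowed ideas).** The scheme is a form of following the perturbed leader [9]. Buzaglo and Hazan [10] attach Gaussian perturbations to the observed patterns and obtain regret $\tilde O(\sqrt{dn})$ for bounded adversarial losses. Like them, we study the expected maximum and the gap between the two labels. Revealing the order backward to bound an exponential moment follows [6, 7]. Step 3 below adapts the comparison of Barvinok and Samorodnitsky [11] between a random maximum weight and log-cardinality; see also the entropy bounds in [12]. The new ingredients are the law of the weights and Lemma 1.

### Proof of Theorem 1

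Give each $g\in F$ the total weight of the observed patterns that it misclassifies. We shall see that a large loss forces the expected maximum of this weight to fall. The expected maximum can rise only through the marks that the maximizer uses. The first lemma bounds their number.

For a set $A$, write $w(A)=\sum_{i\in A}w_i$. The numbers $\psi_j/16$ start at 4 and satisfy $\psi_{j+1}/16\ge2^{\psi_j/16}$. Consequently

$$\psi_{j+1}\ge4\psi_j,\qquad \psi_j\ge2j^2,\qquad \psi_j\ge z\ \text{ whenever } j\ge\log^*z. \tag{1}$$

**Lemma 1.** *Let $G$ be a nonempty family, of VC dimension at most $d$, of subsets of a set with at most $n$ points. Give the points independent weights as above. Let $A^*$ maximize $w(A)$ over $G$, with ties broken by a fixed ordering of $G$. Let $N$ and $U$ be the expected numbers of marked and unmarked points of $A^*$. Then*

$$N\le11c_0\,d\log^*\frac{2n}d+\frac U{100}.$$

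*Proof.* Fix a type $j$, and abbreviate

$$\psi=\psi_j,\qquad q=q_j,\qquad r=\log(1/q)\le2,\qquad m=2^{\psi/4}=\psi_{j+1}^2 .$$

Let $P$ be the set of points of $A^*$ with a mark of type $j$. We shall prove

$$E|P|\le9c_0d+E|A^*|/m \tag{2}$$

by estimating the entropy of $P$ from both sides.

*Step 1. Very large marks seldom have type $j$.* We have $q_j/q_{j+1}=1-(j+1)^{-2}$, and $2(j+1)^2\le\sqrt m$ by (1). Comparing type $j$ with type $j+1$ gives, for $v>m$,

$$\Pr(\text{type }j\mid w=v)\le\frac{2^{-\psi_j}(1-q_j)q_j^v}{2^{-\psi_{j+1}}(1-q_{j+1})q_{j+1}^v}\le2^{\sqrt m}e^{-2v/\sqrt m}\le e^{-\sqrt v}\le\frac1v .$$

The set $A^*$ depends on the weights alone. Conditioning on the weights, and separating those at most $m$ from the rest, we obtain

$$E\,w(P)\le m\,E|P|+E|A^*|. \tag{3}$$

Now let $R$ be the set of points that have weight $-1$ or a mark of type $j$. In Steps 2–4 we condition on $R$ and on the weights outside $R$. We write $E'$ and $H$ for expectation and entropy under this conditional law. The weights in $R$ remain independent. Each is a mark with probability

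$$\pi=\frac{2^{-\psi}}{\Pr(w=-1)+2^{-\psi}},\qquad\text{so that}\qquad 2^{-\psi}\le\pi\le2^{2-\psi}.$$

*Step 2. A lower bound on $H(P)$.* Let $\gamma(v)=\frac1{m+1}\big(\frac m{m+1}\big)^v$, a probability distribution on $v=0,1,\dots$. For $i\in R$, put

$$\varphi_i=\frac{\gamma(w_i)}{\pi(1-q)q^{w_i}}\ \text{ if } w_i\ge0,\qquad \varphi_i=0\ \text{ otherwise}.$$

These variables are independent with mean 1. If $\mu$ is the law of $P$, then

$$E'\Big[\mu(P)\prod_{i\in P}\varphi_i\Big]\le\sum_{Q\subseteq R}\mu(Q)\,E'\prod_{i\in Q}\varphi_i=1 .$$

Jensen's inequality gives $H(P)\ge E'\sum_{i\in P}\log\varphi_i$. Since $\log\gamma(v)\ge-\psi/4-1-2v/m$, it follows that

$$H(P)\ge\Big(r-\frac2m\Big)E'w(P)+\Big(\frac{3\psi}4-3\Big)E'|P|. \tag{4}$$

*Step 3. An upper bound for subsets of $P$.* Let $T\subseteq P$ be any function of the weights. We claim that

$$H(T)\le r\,E'w(P)+2E'|P|+(\psi+2)E'|T|. \tag{5}$$

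For $i\in R$ put $\zeta_i=w_i+1\ge0$. Then $w(A)=\alpha(A)+\zeta(A\cap R)$, where $\alpha(A)=w(A\setminus R)-|A\cap R|$ is fixed by the conditioning. Also $\zeta(A^*\cap R)=w(P)+|P|$.

We construct a copy $\tilde T$ of $T$ and a copy $\tilde\zeta$ of $\zeta$ with a new joint law. Order $R$, and take independent variables $\xi_i$ uniform on $(0,1)$. Go through $R$ in order. Let $p_i$ be the conditional probability that $i\in T$, given that $T$ agrees with the choices already made for $\tilde T$. Put $i$ in $\tilde T$ if $\xi_i<p_i$. Let $\tilde\zeta_i$ be the number of integers $v\ge0$ with $\xi_i<\pi q^v$. Then $\tilde T$ has the law of $T$, and the vector $\tilde\zeta$ has the law of $\zeta$.

By construction $\xi_i\ge\pi q^{\tilde\zeta_i}$. Hence $\log(1/p_i)\le r\tilde\zeta_i+\psi$ for every $i\in\tilde T$. The entropy of a bit with mean $p$ is at most $p(\log(1/p)+2)$, so the chain rule gives

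$$H(T)\le E'\sum_{i\in\tilde T}\Big(\log\frac1{p_i}+2\Big)\le r\,E'\tilde\zeta(\tilde T)+(\psi+2)E'|T|. \tag{6}$$

For each possible value $Q$ of $T$, let $\alpha^+(Q)=\max\{\alpha(A):A\in G,\ A\supseteq Q\}$. Since $T\subseteq A^*$, this is defined, and $\alpha^+(T)\ge\alpha(A^*)$. Since $\tilde\zeta\ge0$,

$$
\begin{aligned}
E'\big[\alpha(A^*)+w(P)+|P|\big]&=E'\max_{A\in G}\big[\alpha(A)+\tilde\zeta(A\cap R)\big]\\
&\ge E'\alpha^+(\tilde T)+E'\tilde\zeta(\tilde T)\\
&\ge E'\alpha(A^*)+E'\tilde\zeta(\tilde T).
\end{aligned}
$$

Thus $E'\tilde\zeta(\tilde T)\le E'w(P)+E'|P|$. Together with (6) and $r\le2$, this proves (5).

*Step 4. A small subset nearly describes $P$.* Choose $T_0\subseteq P$ as in ii), by a fixed rule. Let $A_0$ be a member of $G$ of least cardinality containing $T_0$, chosen as a function of $T_0$ alone. Then $|A_0|\le|A^*|$. Set

$$T=T_0\cup(P\setminus A_0),\qquad\text{so that}\qquad |T|\le c_0d+|P|/4. \tag{7}$$

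The three sets $T$, $T_0$ and $P\cap A_0$ determine $P$. Since $T_0\subseteq T$, we have $H(T_0\mid T)\le E'|T|$. Given $T_0$, assign each $Q\subseteq A_0$ the probability $m^{-|Q|}(1+1/m)^{-|A_0|}$. Entropy is at most cross-entropy, so

$$H(P\cap A_0\mid T_0)\le\frac\psi4E'|P|+\frac2mE'|A^*|.$$

Therefore

$$H(P)\le H(T)+E'|T|+\frac\psi4E'|P|+\frac2mE'|A^*|. \tag{8}$$

*Step 5. Combining the estimates.* When (4), (5) and (8) are combined, the terms $r\,E'w(P)$ cancel. Averaging over the conditioning leaves

$$\Big(\frac\psi2-5\Big)E|P|\le(\psi+3)E|T|+\frac2m\big(E\,w(P)+E|A^*|\big).$$

Substituting (3) and (7), we find

$$\Big(\frac\psi4-8\Big)E|P|\le(\psi+3)c_0d+\frac4mE|A^*| .$$

As $\psi\ge64$, the coefficient on the left is at least $\psi/8$, and (2) follows.

Finally, sum (2) over $j\le J=\log^*(2n/d)$, using $\sum_j2^{-\psi_j/4}<1/101$. By (1), the expected number of all marks of types above $J$ is at most $2n\,2^{-\psi_{J+1}}\le2n/\psi_{J+1}\le d$. Hence

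$$N\le9c_0dJ+d+\frac{N+U}{101}.$$

Since $J\ge1$ and $c_0\ge1$, the lemma follows. ∎

Now fix any $f:D\to\{0,1\}$. For $X\subseteq D$, define

$$G_X=\big\{\{i\in X:g(i)\ne f(i)\}:g\in F\big\},\qquad M(X)=\max_{A\in G_X}w(A),\qquad \Phi(X)=E\,M(X).$$

The family $G_X$ has dimension at most $d$. Every weight is at least $-B$, so

$$\Phi(\emptyset)=0,\qquad\Phi(D)\ge-B\,k(f). \tag{9}$$

For $i\in X$, let

$$M_1=\max_{A\in G_X,\ i\in A}w(A\setminus\{i\}),\qquad M_0=\max_{A\in G_X,\ i\notin A}w(A),$$

where an empty maximum is $-\infty$. At least one of the two is finite, and neither depends on $w_i$. Let $Z$ be $M_1-M_0$ truncated to the interval $[-B,B]$.

Suppose that $X=\{x_1,\dots,x_t\}$ and $i=x_t$. The number of errors of $g$ on the list $Y$ is a constant minus the total weight of the earlier patterns where $g\ne f$. So in each trial

$$e_{f(i)}-e_{1-f(i)}=\max(M_1,M_0-B)-\max(M_1-B,M_0)=Z .$$

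The fraction bet on the true class is therefore $1/(1+4^{\hat Z})$, where $\hat Z$ is the median of $s$ independent copies of $Z$.

With $A^*$ the maximizer for $G_X$, put

$$u_i=E\,Z_+,\qquad \nu_i=\Pr(i\in A^*,\ w_i\ge0).$$

**Lemma 2.** *For every $i\in X\subseteq D$,*

$$\Phi(X)-\Phi(X\setminus\{i\})\le2\nu_i-u_i/2, \tag{10}$$

$$E\min(1,4^Z)\le2^{66}\nu_i+4^{-B}, \tag{11}$$

$$\Pr(i\in A^*,\ w_i<0)\le\min(1,u_i). \tag{12}$$

*Proof.* Condition on all weights except $w_i$, and let $h=(M_0-M_1)_+\in\{0,1,\dots,\infty\}$. The difference

$$M(X)-M(X\setminus\{i\})=\max(M_1+w_i,M_0)-\max(M_1,M_0)$$

equals $-Z_+$ if $w_i=-B$, which has probability $1/2$. It is at most 0 if $w_i=-1$, and it equals $(w_i-h)_+$ if $w_i\ge0$.

Every $q_j$ is below $1/2$, so $E(w_i-h)_+\le2\Pr(w_i>h)$. The event $w_i>h$ forces $i$ to be marked and to lie in $A^*$. Averaging over the other weights gives (10).

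Marks of type 1 alone give $\Pr(w_i>h)\ge2^{-64}4^{-h-1}$. Since $\min(1,4^Z)\le4^{-h}+4^{-B}$, averaging gives (11).

If $i\in A^*$ and $w_i<0$, then $M_1-1\ge M_0$, and so $Z\ge1$. This gives (12). ∎

*One bet.* Let $\ell=\ln(1+4^{\hat Z})$ be the loss on one pattern, in natural units. Taking expectations over the weights only, define

$$\lambda(X,i)=E\,\ell\ \text{ in case (a)},\qquad \lambda(X,i)=\ln E\,e^{\ell}\ \text{ in case (b)}.$$

We claim that in both cases

$$\lambda(X,i)\le23u_i+2^{67}\nu_i+1/n. \tag{13}$$

We use the inequalities $1+4^z\le4^{z_+}\big(1+\min(1,4^z)\big)$ and $3\cdot4^{-B}\le1/n$. In case (a), these and (11) give (13) at once.

In case (b), Markov's inequality gives $\Pr(Z>16u_i)\le1/16$. Hence

$$\Pr(\hat Z>16u_i)\le2^s16^{-s/2}=2^{-4B-1}.$$

This event contributes at most $4^{-B}$ to $E\,e^\ell$, because $e^\ell\le2\cdot4^B$. The median of nonnegative numbers is at most twice their mean, so $E\min(1,4^{\hat Z})\le2E\min(1,4^Z)$. By (11),

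$$E\,e^\ell\le4^{16u_i}\big(1+2^{67}\nu_i+3\cdot4^{-B}\big),$$

which proves (13).

*The last pattern of a set.* Put $\theta=2^{-67}$ and

$$V(X,i)=\theta\lambda(X,i)+\Phi(X)-\Phi(X\setminus\{i\}).$$

By (10) and (13), $V(X,i)\le3\nu_i-u_i/4+1/n$. Since $\nu_i<1/10$,

$$e^{3\nu_i-u_i/4}\le(1+4\nu_i)\Big(1-\frac{\min(1,u_i)}5\Big)\le1+4\nu_i-\frac{\min(1,u_i)}5 .$$

Let $|X|=t$, and apply Lemma 1 to $G_X$. We have $\sum_i\nu_i=N$, and $\sum_i\min(1,u_i)\ge U$ by (12). The lemma bounds $4N-U/5$ by $44c_0dJ$, where $J=\log^*(2n/d)$. It is also at most $t$, since each $\nu_i<1/10$. Consequently

$$\frac1t\sum_{i\in X}e^{V(X,i)}\le\exp\Big(\frac1n+44c_0J\min\Big(1,\frac dt\Big)\Big). \tag{14}$$

*The whole sequence.* Let $X_t=\{x_1,\dots,x_t\}$ and $\lambda_t=\lambda(X_t,x_t)$. Reveal the order backward. Given $x_{t+1},\dots,x_n$, the set $X_t$ and all the terms $V(X_{t'},x_{t'})$ with $t'>t$ are determined, while $x_t$ is uniform on $X_t$. We may therefore apply (14) for $t=1,\dots,n$ in turn. Since $\sum_{t\le n}\min(1,d/t)\le d\log(2n/d)$ and $\Lambda\ge1$,

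$$E\exp\sum_{t=1}^nV(X_t,x_t)\le e^{45c_0\Lambda}.$$

The values of $\Phi$ telescope, and (9) yields

$$E\exp\Big(\theta\sum_{t=1}^n\lambda_t\Big)\le e^{45c_0\Lambda+Bk(f)}. \tag{15}$$

In case (a), $(\ln2)E\,L(f)=E\sum_t\lambda_t$. Since $B=O(\log n)$, Jensen's inequality applied to (15) proves (a).

In case (b), the losses $\ell_t$ on the successive patterns are independent given the order. Each satisfies $E\,e^{\theta\ell_t}\le e^{\theta\lambda_t}$ under this conditioning, because $\theta\le1$. Thus the right side of (15) also bounds $E\,2^{\theta L(f)}$.

The weights are drawn without reference to the labels, so all the variables $L(f)$ are defined on one probability space. By i),

$$\sum_fe^{-Bk(f)}\le|F|\,(1+e^{-B})^n\le e^{\Lambda+1}.$$

Hence

$$E\sum_f2^{\theta L(f)}e^{-2Bk(f)}\le e^{47c_0\Lambda}.$$

By Markov's inequality, with probability at least $1-\delta$ every term of the sum is at most $e^{47c_0\Lambda}/\delta$. Taking logarithms proves (b). ∎

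### Applications and Examples

1. Let $f$ be a linear threshold function on $n\ge2p$ points of $R^p$. For points in general position, Cover's gambler, who knows $D$, loses about $nH(p/n)$ bits, where $H$ is the binary entropy function. Taking $d=p+1$ in Theorem 1, a gambler who sees the points in random order, without knowing them beforehand, achieves
$$E\log S_n\ge n\Big(1-O\big(H(p/n)\log^*(2n/p)\big)\Big).$$
The same holds for polynomial threshold functions, with $p$ the number of nonconstant monomials. Finding the best hyperplane is NP-hard when $p$ is part of the input [13], so in this example the theorem is a reduction to that problem.

2. Let $F$ be the monotone functions on a partial order of width $d$. The product of Cover's bets along any $f\in F$ is $1/|F|$. Computing his bets exactly would therefore count antichains, which is #P-hard [14]. By Example 2, our scheme runs in expected time polynomial in $n$, with an exponent independent of $d$, and it compares only patterns already seen. In random order its expected loss is $O(\Lambda)$ for every monotone $f$.

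3. Let the patterns be drawn independently, or exchangeably, from an unknown law, and let $F$ have dimension at most $d\le n$ on the whole pattern space. Condition on the unordered sample, treating repeated patterns as distinct elements of $D$. The order is then uniform and the dimension is still at most $d$, so Theorem 1 applies.

### Final Theorem

Cover's device of dividing the initial capital removes the need to know the right family.

**Theorem 2.** *Suppose queries are available for families $F_1,\dots,F_K$, and let $l_1,\dots,l_K$ satisfy $\sum_a2^{-l_a}\le1$. Let $\Lambda_a$ and $k_a(f)$ be the quantities of Theorem 1 for $F_a$. There is a scheme, using $n$ but not $D$ and making $O(K\log n)$ queries per pattern, with the following property. If the order is uniformly random, then for each $\delta\in(0,1)$, with probability at least $1-\delta$, every $f:D\to\{0,1\}$ satisfies*

$$\log S_n(f)\ge n-(C+1)\min_a\Big(l_a+\Lambda_a+k_a(f)\log n+\log\frac1\delta\Big).$$

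*Proof.* Invest $2^{-l_a}$ in the scheme of Theorem 1(b) for $F_a$, and bet any remainder evenly. Apply that theorem to $F_a$ with failure probability $\delta2^{-l_a}$. These probabilities sum to at most $\delta$, and the total capital is at least that of each account. ∎

**Comment.** Given $D$, one can describe $f$ by naming a family, giving the index of a member, and listing the exceptions. By i), this takes $O(l_a+d_a\log(2n/d_a)+k_a(f)\log n)$ bits, where $d_a$ bounds the dimension of $F_a$. Theorem 2 loses at most a factor $O(\log^*n)$ more than this length. Cover's universal scheme competes with all programs, but it is not computable. Theorem 2 competes only with descriptions of this form, and it runs in expected time polynomial in $n$ and $K$ whenever the queries take polynomial time.
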